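\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Bounds on the Embedding Dimension of Submanifolds of $\R^n$ via Volume Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M\subset\R^n$ be a compact $d$-dimensional submanifold with reach $\tau$, volume $N\omega_d\tau^d$, and diameter $L\tau$. Iwen, Schmidt, and Tavakoli showed that, for large $N$, embedding $\M$ into $\R^m$ with distortion $D$ requires $m$ to be at least of order $(\log N)/(DL)^2$. We replace this by $m\ge(\log N)/\log(1+5DL)$ and prove that the new bound is optimal in two senses. First, once $L$ exceeds a universal constant, closed connected manifolds attain it up to rounding and the constant inside the logarithm. Second, the bound localizes to a volume growth exponent of $\M$, and it holds for all $D$-Lipschitz maps that do not contract distances truncated at $\tau$. For these maps we prove a converse: the growth exponent determines the optimal dimension of \emph{every} closed submanifold, up to a factor that is universal when $D$ is bounded away from one. The converse is obtained by restricting a Gaussian field to a Lipschitz graph that avoids the places where the field distorts distances.
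\end{abstract}

\section{Introduction}

Given $T\subset\R^n$ and $D\ge1$, call $f:T\to\R^m$ a \emph{$D$-embedding} if
$$|p-q|\le|f(p)-f(q)|\le D|p-q|\qquad\text{for all }p,q\in T,$$
where $|\cdot|$ is the Euclidean norm. Up to scaling, these are the maps that preserve distances within factors $1\pm\epsilon$, where $D=\frac{1+\epsilon}{1-\epsilon}$. For finite sets and small $\epsilon$, the worst-case dimension $m$ is known to within constants \cite{JL,LN,Jain}. This paper concerns lower bounds that apply to each individual submanifold, and to arbitrary nonlinear $f$.

Throughout, $\M\subset\R^n$ is a compact smooth submanifold of dimension $d\ge1$, possibly with boundary, whose reach is at least $\tau\in(0,\infty)$. We call $\M$ \emph{closed} if it has no boundary. With $\omega_d$ the volume of the unit ball of $\R^d$, put
$$N:=\frac{\vol(\M)}{\omega_d\tau^d},\qquad L:=\frac{\diam(\M)}{\tau}.$$
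The letters $c,C$ denote positive universal constants that may change from line to line. Eftekhari and Wakin \cite{EW} proved that for fixed $D>1$ and $N\ge C^d$, a Gaussian matrix with $O(\log N)$ rows gives a $D$-embedding of a closed $\M$. The best lower bound we know of is the following.

\begin{theorem}[Theorem 2 in \cite{IST}]\label{thm:IST}
Suppose that $\M$ has reach $\tau$ and a $D$-embedding into $\R^m$. Then
$$m\ge c\,\frac{d\,N^{2/d}}{(DL)^2}\quad\text{if }N\le(4\sqrt e)^d,\qquad
m\ge c\,\frac{\log(N/4^d)}{(DL)^2}\quad\text{if }N\ge(4\sqrt e)^d.$$
\end{theorem}

This bound says little when the diameter is much larger than the reach, or when $D$ is large. We find its optimal form.

\subsection{The Main Results and Some Examples}

We will weaken the hypothesis on $f$, and will use the volumes of all subsets of $\M$.

\begin{definition}\label{def:kappa}
A map $f:\M\to\R^m$ is a \emph{$(D,\tau)$-embedding} if
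$$\min\{\tau,|p-q|\}\le|f(p)-f(q)|\le D|p-q|\qquad\text{for all }p,q\in\M.$$
The \emph{growth exponent} $\kappa_D(\M)$ is the least real number $\kappa\ge d$ such that
$$\vol(A)\le\omega_d\tau^d\left(1+\frac{5D\diam(A)}{\tau}\right)^{\kappa}\qquad\text{for all compact }A\subset\M.$$
\end{definition}

Every $D$-embedding is a $(D,\tau)$-embedding. A $(D,\tau)$-embedding preserves lengths of curves within a factor $D$. It also allows $p$ to be recovered to within $2\delta$ from a measurement of $f(p)$ with error $\delta<\tau/2$.

\begin{theorem}[Main Result]\label{thm:main}
Let $D\ge1$.
\begin{enumerate}
\item If $\M$ has a $(D,\tau)$-embedding into $\R^m$, and in particular if it has a $D$-embedding, then
\begin{equation}\label{eq:main}
m\ \ge\ \kappa_D(\M)\ \ge\ \max\left\{d,\ \frac{\log N}{\log(1+5DL)}\right\}.
\end{equation}
\item Conversely, let $\M$ be closed and let $D=\frac{1+\epsilon}{1-\epsilon}$ with $\epsilon\in(0,1)$. Then $\M$ has a $(D,\tau)$-embedding into $\R^m$ with
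$$m\le C\epsilon^{-2}\log(2/\epsilon)\,\kappa_D(\M).$$
\end{enumerate}
\end{theorem}

For $D\ge2$, say, the optimal dimension of a $(D,\tau)$-embedding of any closed submanifold thus lies between $\kappa_D(\M)$ and $C\kappa_D(\M)$. Our second result shows that the rightmost bound in \eqref{eq:main} is sharp for $D$-embeddings themselves, including its leading constant.

\begin{theorem}\label{thm:sharp}
There are universal constants $c_0,L_0>0$, with $c_0L_0\ge2$, such that the following holds. For all integers $1\le d<m$ and all $D\ge1$ and $L\ge L_0$, some Euclidean space contains a closed connected $d$-dimensional submanifold with reach at least $1$, diameter at most $L$, and volume at least $\omega_d(c_0DL)^m$, which has a linear $D$-embedding into $\R^m$.
\end{theorem}

To combine the two results, let $m_*$ be the least $m$ for which some $d$-dimensional submanifold with reach at least $1$, diameter at most $L$, and volume at least $N\omega_d$ has a $D$-embedding into $\R^m$. This is the best lower bound that these data allow. For $L\ge L_0$ we obtain
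$$\max\left\{d,\frac{\log N}{\log(1+5DL)}\right\}\le m_*\le\max\left\{d+1,\left\lceil\frac{\log N}{\log(c_0DL)}\right\rceil\right\}.$$

The next two examples illustrate the two parts of Theorem~\ref{thm:main}.

\begin{example}[A Curve on a Flat Torus]\label{ex:curve}
For integers $k\ge2$ and $b\ge5$, consider the curve $\gamma(t)=(e^{it},e^{ibt},\dots,e^{ib^{k-1}t})$ in $\R^{2k}$, which is familiar from analog coding \cite{VC}. Its length is at least $2\pi b^{k-1}$ and its diameter is at most $2\sqrt k$.

We estimate its reach by the criterion \eqref{eq:federer} below. By symmetry it suffices to consider $v=\gamma(t)-\gamma(0)$ with $|t|\le\pi$. If $|v|<2/b$, induction on $j$ gives $|b^jt|<\pi/b$ for all $j<k$. The normal part of $v$ is then at most $b^{2k-2}t^2\le\frac{\pi^2}{4}|v|^2\le\frac b2|v|^2$. The bound $\frac b2|v|^2$ is trivial if $|v|\ge2/b$, so the reach is at least $1/b$. The choice $t=2\pi/b^{k-1}$ shows that it is $O(1/b)$.

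Fix $k$ and $D$ and let $b\to\infty$. The bound in Theorem~\ref{thm:IST} tends to $0$. Theorem~\ref{thm:main} gives $m\ge k\log b/\log(1+10D\sqrt k\,b)$, and hence $m\ge k$ for large $b$. This is half of the ambient dimension.
\end{example}

\begin{example}[Manifolds with Euclidean Volume Growth]
Let $\M$ be closed, and suppose that $\vol(A)\le\omega_d(\Lambda\diam A)^d$ for some $\Lambda\ge1$ and all compact $A\subset\M$. Then $\kappa_D(\M)\le d\log_2(2\Lambda)$; sets of diameter at most $\tau/5$ are handled by Lemma~\ref{lem:geometry}. Hence $\M$ has a $(2,\tau)$-embedding in dimension $Cd\log(2\Lambda)$, however large its volume and however small its reach.
\end{example}

\subsection{A Discussion of Theorems~\ref{thm:IST}, \ref{thm:main}, and~\ref{thm:sharp}}

Inequality \eqref{eq:main} contains both cases of Theorem~\ref{thm:IST}. Indeed, Lemma~\ref{lem:geometry} gives $N\le L^d$ when $L\le1/5$. The first case therefore never yields more than $Cd$. In the second case $L>1/5$, so $\log(1+5DL)\le25(DL)^2$. For fixed $D$, the gap between the lower bound and the bound of \cite{EW} drops from order $L^2$ to order $\log(2+L)$. By Theorem~\ref{thm:sharp} it cannot drop further.

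Part 1 of Theorem~\ref{thm:main} is a volume argument of a classical kind (see, e.g., \cite{LLR}). The main work lies in showing that nothing better is true. The closest precedent for part 2 concerns graphs. Levin, and Linial, London, and Rabinovich \cite{LLR}, conjectured that a graph whose balls of radius $r\ge2$ have at most $r^g$ vertices has an injective $1$-Lipschitz map into $\mathbb Z^{O(g)}$ with the $\ell_\infty$ metric. Krauthgamer and Lee \cite{KL} showed that the correct order is $g\log g$. Bernshteyn and Yu \cite{BY} reach dimension $O(g)$ for coarse embeddings, which may identify nearby points. Petrunin \cite{Pet} used \cite{KL} to relate polynomial growth to isometric embeddings with positive reach. Part 2 shows that for submanifolds, with growth measured in the chordal metric, there is no logarithmic loss, even for maps that are nearly isometric at small scales.

Our main tool is a single-scale embedding for the Gaussian kernel distance. Such embeddings were developed for doubling sets by Bartal, Recht, and Schulman \cite{BRS} and by Gottlieb and Krauthgamer \cite{GK}, in dimensions superlinear in the doubling dimension. The nonlinear manifold embeddings of Verma \cite{Verma} and of Dutta and Dutta \cite{DD} have dimensions that grow with the total volume.

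The truncation in part 2 cannot be dropped. In Example~\ref{ex:curve} one has $\kappa_D\to1$ as the parameter $\tau$ tends to $0$, while $D$-embeddings still require $m\ge k$. We do not claim that the dependence on $\epsilon$ in part 2 is optimal as $\epsilon\to0$.

\subsection{An Outline of the Proofs}

Section~\ref{sec:geometry} collects volume and packing estimates. Section~\ref{sec:single} proves the single-scale result, Theorem~\ref{thm:single}. A Gaussian field with few coordinates fails somewhere on a large manifold, so we define the field on $\M\times\R$ and find a Lipschitz graph that avoids the failures. This is a form of Lipschitz percolation \cite{DDGHS,GS}. We organize the failures with the hierarchy of sparse sets that goes back to G\'acs (see \cite{DRS}). Section~\ref{sec:curves} constructs long curves of large reach. Theorems~\ref{thm:main} and~\ref{thm:sharp} are then proven in Section~\ref{sec:proofs}.

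\section{Volume and Packing Bounds for Submanifolds with Positive Reach}\label{sec:geometry}

The \emph{reach} of a set is the supremum of all $t$ such that every point at distance less than $t$ from the set has a unique nearest point in it. Let $P_p$ be the orthogonal projection onto $T_p\M$. By \cite[Theorem 4.18]{Fed}, reach at least $\tau$ implies
\begin{equation}\label{eq:federer}
|(I-P_p)(q-p)|\le\frac{|q-p|^2}{2\tau}\qquad\text{for all }p,q\in\M,
\end{equation}
and for closed $\M$ the converse holds as well.

\begin{lemma}\label{lem:geometry}
The following hold.
\begin{enumerate}
\item $\|P_p-P_q\|\le2|p-q|/\tau$ for all $p,q\in\M$.
\item If $A\subset\M$ is compact and $\diam A\le\tau/5$, then $\vol(A)\le\omega_d(\diam A)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scale so that $\tau=1$. By \eqref{eq:federer}, polarization, and continuity up to the boundary, the second fundamental form satisfies $|\mathrm{II}(v,w)|\le|v||w|$. The derivative of $p\mapsto P_p$ in a tangent direction $v$ is $S+S^*$, where $S=\mathrm{II}(v,\cdot)$ maps the tangent space to the normal space. Its norm is therefore at most $|v|$. If $|p-q|\le1$, the segment $[p,q]$ stays within $1/2$ of $\M$, where the nearest point projection is $2$-Lipschitz \cite[Theorem 4.8(8)]{Fed}. So $p$ and $q$ are joined in $\M$ by a path of length at most $2|p-q|$. This proves part 1, which is trivial for $|p-q|>1$.

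For part 2, fix $p\in A$. For $x,y\in A$, part 1 and \eqref{eq:federer} give
$$|(I-P_p)(y-x)|\le\left(\tfrac1{10}+\tfrac25\right)|y-x|=\tfrac12|y-x|.$$
Thus $P_p$ is injective on $A$ with a $2$-Lipschitz inverse. The isodiametric inequality gives $\vol(P_pA)\le\omega_d(\diam A/2)^d$, and the claim follows.
\end{proof}

For closed manifolds, the growth exponent also controls packings. A set is \emph{$\eta$-separated} if its distinct points are at distance at least $\eta$.

\begin{lemma}\label{lem:packing}
Let $\M$ be closed, $\tau=1$, and $\kappa=\kappa_D(\M)$. For $r\ge1$ and $0<\eta\le1$, an $\eta$-separated subset of $\M$ lying in a ball of radius $r$ has at most $(128Dr/\eta)^\kappa$ points.
\end{lemma}
\begin{proof}
By \cite[Lemma 5.3]{NSW}, $\vol(\M\cap B(p,s))\ge(1-s^2/4)^{d/2}\omega_ds^d$ for $p\in\M$ and $s\le1/4$. The balls of radius $\eta/4$ about the given points thus meet $\M$ in disjoint sets of volume at least $\omega_d(\eta/8)^d$. Their union has diameter at most $3r$, and hence volume at most $\omega_d(16Dr)^\kappa$. Now use $d\le\kappa$.
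\end{proof}

\section{Single-Scale Embeddings via High Dimensional Probability}\label{sec:single}

For $z$ in a Euclidean space, let $\Phi(z)=e^{i\la z,\cdot\ra}$. We view this as an element of the real Hilbert space $H$ of complex functions that are square integrable for the standard Gaussian measure. Then $\Phi$ is smooth, $\|\mathrm d\Phi\|\le1$, $\|\mathrm d^2\Phi\|\le\sqrt3$, and $\la\Phi(z),\Phi(z')\ra=e^{-|z-z'|^2/2}$. In particular,
$$\|\Phi(z)-\Phi(z')\|=\rho(|z-z'|),\qquad\text{where }\rho(t):=\sqrt{2-2e^{-t^2/2}}.$$
The function $\rho$ is increasing and satisfies $\frac t{1+t}\le\rho(t)\le t$. Also $\rho(\lambda t)\le\lambda\rho(t)$ for $\lambda\ge1$. For $z\ne z'$ and $e=(z-z')/|z-z'|$, define the unit secant
\begin{equation}\label{eq:secant}
u(z,z'):=\frac{\Phi(z)-\Phi(z')}{\rho(|z-z'|)}=\frac{w}{\|w\|},\qquad w=\int_0^1\mathrm d\Phi\big(z'+t(z-z')\big)e\,dt.
\end{equation}
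Here $w$ is a $C$-Lipschitz function of the triple $(z,z',e)$, and $\|w\|\ge1/(1+|z-z'|)$.

The dimension in the next theorem does not depend on the total size of $X$.

\begin{theorem}\label{thm:single}
There are universal constants $K_0,C_0\ge200$ with the following property. Let $K\ge K_0$, $e^{1/K}\le\beta\le K$, and $J:=\min\{\log\beta,\log^2\beta\}$. Let $X\subset\R^n$ be a closed $d$-dimensional submanifold with reach at least $1/K$, and let $k\ge d$. Suppose that for all $r\ge1$ and $0<\eta\le1$, every $\eta$-separated subset of $X$ lying in a ball of radius $r$ has at most $(Kr/\eta)^k$ points. If
$$m\ge C_0\,k\log(K)/J,$$
then there is a $\beta$-Lipschitz map $h:X\to\R^m$ with $|h|\le\beta$ such that
$$|h(x)-h(x')|\ge\beta^{-1}\rho(|x-x'|)\qquad\text{whenever }|x-x'|\le K.$$
\end{theorem}

The proof uses the radii
$$r_0:=K^{13},\qquad r_{l+1}:=2^lK^2r_l.$$
Given a set $\B_0\subset\R^n\times\R$, define its successive subsets
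\begin{equation}\label{eq:levels}
\B_{l+1}:=\{y\in\B_l\ :\ 10r_l\le|y-y'|\le r_{l+1}\text{ for some }y'\in\B_l\}.
\end{equation}
We first show that if one of these stays away from $\R^n\times\{0\}$, then a nearly flat graph avoids all of $\B_0$.

\begin{lemma}\label{lem:graph}
Let $K\ge200$. Suppose that for some $\ell$, every $(x,t)\in\B_\ell$ has $|t|\ge r_\ell$. Then there is a $(1/K)$-Lipschitz function $\sigma:\R^n\to\R$ such that $|t-\sigma(x)|\ge r_0$ for all $(x,t)\in\B_0$.
\end{lemma}
\begin{proof}
We construct $\sigma_\ell=0,\sigma_{\ell-1},\dots,\sigma_0=\sigma$ so that $|t-\sigma_l(x)|\ge r_l$ on $\B_l$. Given $\sigma_{l+1}$, let $E$ be the set of $x$ for which some $(x,t)\in\B_l$ has $|t-\sigma_{l+1}(x)|<r_l$. Put
$$\sigma_l(x):=\sigma_{l+1}(x)+22r_l\max\left\{0,\ 1-\frac{4\dist(x,E)}{r_{l+1}}\right\},$$
with $\sigma_l=\sigma_{l+1}$ if $E$ is empty. All of these functions have Lipschitz constant at most $\sum_l88r_l/r_{l+1}=176/K^2\le1/K$.

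Suppose that $y'=(x',t')\in\B_l$ has $|t'-\sigma_l(x')|<r_l$. Then $\dist(x',E)<r_{l+1}/4$, since otherwise $\sigma_l(x')=\sigma_{l+1}(x')$ and $x'$ would lie in $E$. Choose $y=(x,t)\in\B_l$ with $|x-x'|<r_{l+1}/4$ and $|t-\sigma_{l+1}(x)|<r_l$. Then
$$|y-y'|\le r_{l+1}/2+24r_l\le r_{l+1}.$$
The property of $\sigma_{l+1}$ shows that $y\notin\B_{l+1}$, so in fact $|y-y'|<10r_l$. But $\sigma_l(x)-t>21r_l$, and therefore $\sigma_l(x')-t'>r_l$. This is a contradiction.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:single}, and put $Z:=X\times\R$. Let $Y_0$ be a maximal $1$-separated subset of $X$, and call the points of $Y_0\times\mathbb Z$ \emph{sites}. To each site $y$ attach two subsets of the unit ball of $H$:
\begin{align*}
S_y&:=\{\Phi(z),\ u(z,z')\ :\ z,z'\in Z\cap B(y,3K),\ z\ne z'\},\\
U_y&:=\{K^4(u-u')\ :\ u,u'\in S_y,\ \|u-u'\|\le K^{-4}\}.
\end{align*}
These sets have small entropy, and those of distant sites are nearly orthogonal.

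\begin{lemma}\label{lem:tests}
For $0<\eta\le1$, each of $S_y$ and $U_y$ has an $\eta$-net with at most $(K/\eta)^{Ck}$ points. If $|y-y'|\ge12K$, $v\in S_y\cup U_y$, and $v'\in S_{y'}\cup U_{y'}$, then $|\la v,v'\ra|\le CK^{10}/|y-y'|$.
\end{lemma}
\begin{proof}
Let $0<\delta<1/2$. The set $Z\cap B(y,3K)$ has a $(\delta^2/K)$-net with at most $(K/\delta)^{Ck}$ points. Given $z\ne z'$ in this set, let $z_0,z_0'$ be nearest net points, and let $e=(z-z')/|z-z'|$. If $|z-z'|\ge\delta/K$, then $e$ is within $4\delta$ of $(z_0-z_0')/|z_0-z_0'|$. Otherwise $e$ is within $3\delta$ of the unit ball of the $(d+1)$-dimensional space $T_{z_0}Z$. This follows from \eqref{eq:federer} and Lemma~\ref{lem:geometry}(1), both of which pass from $X$ to $Z$ with $\tau=1/K$.

The triples $(z,z',e)$ are therefore covered by $(K/\delta)^{Ck}$ balls of radius $C\delta$. In \eqref{eq:secant} we have $\|w\|\ge1/(7K)$, so $u(z,z')$ is a $CK$-Lipschitz function of the triple. Since $\Phi$ is $1$-Lipschitz, the bound for $S_y$ follows. The bound for $U_y$ follows by taking differences of net points.

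Next let $a\in B(y,3K)$, $a'\in B(y',3K)$, and $r=|a-a'|\ge|y-y'|/2$. Differentiating $e^{-|a-a'|^2/2}$ shows, for unit vectors $e,e'$, that the inner product of $\Phi(a)$ or $\mathrm d\Phi(a)e$ with $\Phi(a')$ or $\mathrm d\Phi(a')e'$ is at most $(1+r^2)e^{-r^2/2}\le C/r$ in absolute value. By \eqref{eq:secant}, inner products between $S_y$ and $S_{y'}$ are at most $CK^2/|y-y'|$ in absolute value. Including $U_y$ and $U_{y'}$ costs a factor of at most $4K^8$.
\end{proof}

We will use two standard facts about a separable centered Gaussian process \cite[Theorems 1.3.3 and 2.1.1]{AT}. Dudley's inequality bounds its expected supremum by $C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$, where $\mathcal N$ is the covering number in the $L^2$ metric. The Borell--TIS inequality says that, if all variances are at most $\nu$, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2\nu}$.

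\begin{proof}[Proof of Theorem~\ref{thm:single}]
The constants $c,C$ below do not depend on $K_0$ or $C_0$, which are taken sufficiently large. Note that $K^{-2}\le J\le\log K$, and so $m\ge k$.

\emph{Step 1: Good and bad sites.} Let $z\mapsto G\Phi(z)\in\R^m$ be a continuous centered Gaussian field on $\R^{n+1}$ with independent coordinates, each of covariance $\la\Phi(z),\Phi(z')\ra/m$. Extend $G$ linearly to the span of the vectors $\Phi(z)$. Each coordinate of $G$ then has covariance $\la v,v'\ra/m$. By continuity of the field, all suprema below may be taken over countable sets.

Fix a $K^{-4}$-net $S_y'\subset S_y$ with at most $K^{Ck}$ points. Call the site $y$ \emph{bad} if at least one of the following occurs:
\begin{itemize}
\item[(I)] $|Gu|\notin[\beta^{-1/4},\beta^{1/4}]$ for some $u\in S_y'$;
\item[(II)] $\sup_{v\in U_y}|Gv|>K^2$.
\end{itemize}
We have $\beta^{1/2}-\beta^{1/4}\ge\beta^{-1/4}-\beta^{-1/2}\ge K^{-3/2}/4\ge K^{-2}$. Hence every site $y$ that is not bad satisfies
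\begin{equation}\label{eq:good}
\beta^{-1/2}\le|Gu|\le\beta^{1/2}\qquad\text{for all }u\in S_y.
\end{equation}
Let $\B_0$ be the set of bad sites, and define $\B_l$ by \eqref{eq:levels}.

\emph{Step 2: Witnesses.} The only level $0$ \emph{witness} rooted at a site $y$ is $\{y\}$. A level $l+1$ witness rooted at $y$ is the union of two level $l$ witnesses, rooted at $y$ and at a site $y'$ with $10r_l\le|y-y'|\le r_{l+1}$. If $y\in\B_\ell$, then some level $\ell$ witness rooted at $y$ consists entirely of bad sites.

A level $l$ witness lies within $r_1+\dots+r_l\le2r_l$ of its root. The two halves of a level $l+1$ witness are therefore at least $6r_l$ apart. Thus a level $\ell$ witness has exactly $2^\ell$ sites. Seen from any one of them, the others fall into groups of size $2^l$ at distance at least $6r_l$, for $0\le l<\ell$. If $y_1,\dots,y_s$ are distinct sites of one witness and $v_i\in S_{y_i}\cup U_{y_i}$, Lemma~\ref{lem:tests} gives
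\begin{equation}\label{eq:gram}
\sum_{j\ne i}|\la v_i,v_j\ra|\le CK^{10}\sum_{l\ge0}\frac{2^l}{r_l}\le K^{-2}\qquad\text{for each }i.
\end{equation}

At most $(Kr)^k(2r+1)\le r^{4k}$ sites lie within distance $r\ge K$ of a given site. So the maximal number $W_l$ of level $l$ witnesses with a given root satisfies $W_{l+1}\le r_{l+1}^{4k}W_l^2$. Since $\log r_l\le C(l+1)^2\log K$, we get
\begin{equation}\label{eq:count}
\log W_\ell\le2^\ell\sum_{l\ge1}2^{-l}\,4k\log r_l\le C\,2^\ell k\log K.
\end{equation}

\emph{Step 3: Many simultaneous failures are unlikely.} Fix distinct sites $y_1,\dots,y_s$ of one witness. We claim that for each of (I) and (II), the probability that it occurs at all of these sites is at most
\begin{equation}\label{eq:joint}
\exp\big(s(Ck\log K-cmJ)\big).
\end{equation}

For (I), choose $u_i\in S'_{y_i}$, which can be done in at most $K^{Cks}$ ways. The Chernoff bound for a $\chi^2$ variable shows that $|Gu_i|^2$ lies beyond $t\ne1$, on the side away from $1$, with probability at most $(te^{1-t})^{m/2}$. Taking $t=\beta^{\pm1/2}$ gives
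$$\mathbb P\big(|Gu_i|\notin[\beta^{-1/4},\beta^{1/4}]\big)\le2e^{-cmJ}.$$
By \eqref{eq:gram}, the Gram matrix of the unit vectors $u_i$ has eigenvalues $1+\lambda_i$ with $|\lambda_i|\le K^{-2}$. Let $\mu$ be the law of $(Gu_1,\dots,Gu_s)$ and let $\mu_0$ be the product of the laws of the $Gu_i$. Diagonalizing the Gram matrix yields
$$\int\left(\frac{d\mu}{d\mu_0}\right)^2d\mu_0=\prod_{i=1}^s(1-\lambda_i^2)^{-m/2}\le e^{smK^{-4}}.$$
By Cauchy--Schwarz, all the $u_i$ fail with probability at most $\big(2e^{mK^{-4}-cmJ}\big)^{s/2}$. Since $K^{-4}\le J/K^2$, this proves \eqref{eq:joint} for (I).

For (II), apply Dudley's inequality to $\la Gv,\theta\ra$ with $v\in U_y$ and $\theta\in S^{m-1}$. Lemma~\ref{lem:tests} gives
$$\mathbb E\sup_{v\in U_y}|Gv|\le C\sqrt{\frac{m+k\log K}{m}}\le\frac{K^2}2.$$
The sum $\sum_i\sup_{v\in U_{y_i}}|Gv|$ is the supremum of the Gaussian process $\sum_i\la Gv_i,\theta_i\ra$. By \eqref{eq:gram}, the variances of this process are
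$$\frac1m\sum_{i,j}\la v_i,v_j\ra\la\theta_i,\theta_j\ra\le\frac{2s}m.$$
The Borell--TIS inequality shows that the sum exceeds $sK^2$ with probability at most $e^{-smK^4/16}$. This proves \eqref{eq:joint} for (II).

\emph{Step 4: Restriction to a graph.} Let $\ell\ge1$. If all sites of a level $\ell$ witness are bad, then $s=2^{\ell-1}$ of them are bad for the same reason. There are at most $2\cdot2^{2^\ell}$ choices of the reason and of these sites. By \eqref{eq:count}, \eqref{eq:joint}, and $mJ\ge C_0k\log K$, every site $y$ satisfies
$$\mathbb P(y\in\B_\ell)\le\exp\big(2^\ell(Ck\log K-cmJ)\big)\le e^{-2^\ell}.$$
At most $|Y_0|(2r_\ell+1)$ sites $(x,t)$ have $|t|<r_\ell$, and $\log r_\ell$ grows only quadratically in $\ell$. For large $\ell$ there is therefore a realization of $G$ in which none of these sites lies in $\B_\ell$. Fix it, take $\sigma$ from Lemma~\ref{lem:graph}, and define
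$$h(x):=G\Phi(x,\sigma(x)).$$

Given $x\in X$, put $z=(x,\sigma(x))$ and choose a site $y=(x_0,t)$ with $|x-x_0|\le1$ and $|t-\sigma(x)|\le1$. Then $|t-\sigma(x_0)|\le2<r_0$, so $y$ is not bad, and \eqref{eq:good} gives $|h(x)|\le\beta$. If $0<|x-x'|\le K$, then $z'=(x',\sigma(x'))$ lies in $B(y,3K)$, and
$$|h(x)-h(x')|=\rho(|z-z'|)\,|Gu(z,z')|.$$
Moreover, $|x-x'|\le|z-z'|\le\sqrt{1+K^{-2}}\,|x-x'|\le\beta^{1/2}|x-x'|$. Hence \eqref{eq:good} gives
$$\beta^{-1}\rho(|x-x'|)\le|h(x)-h(x')|\le\beta|x-x'|.$$
For $|x-x'|>K$ the upper bound follows from $|h|\le\beta$.
\end{proof}

\section{Long Curves of Large Reach in a Euclidean Ball}\label{sec:curves}

Theorem~\ref{thm:sharp} requires a curve that fills a ball efficiently, with constants independent of the dimension. A path through the cubic lattice would lose a factor $\sqrt k$ in the radius. We instead perturb a tour of a net at random, in the spirit of the thick embeddings of Kolmogorov--Barzdin and Gromov--Guth \cite{GG}. We use the Lov\'asz local lemma \cite[Corollary 5.1.2]{AS}: finitely many events, each of probability at most $p$ and mutually independent of all but $b$ others, can be avoided simultaneously if $ep(b+1)\le1$.

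\begin{lemma}\label{lem:curve}
For every $k\ge2$ and $R\ge10$, the ball $B(0,R+1)\subset\R^k$ contains a smooth simple closed curve with reach at least $c$ and length at least $cR^k$.
\end{lemma}
\begin{proof}
For $k=2$, take the boundary of a comb whose teeth and gaps have unit width, with its corners smoothed in a fixed way.

Let $k\ge3$. A maximal $1$-separated subset of $B(0,R)$ has at least $R^k$ points. Joining points at distance less than $2$ gives a connected graph of degree at most $5^k$. A walk around a spanning tree gives a sequence $(a_i)_{i\in\mathbb Z}$ of period $\ell\ge R^k$ with $|a_{i+1}-a_i|\le2$, which visits each point at most $5^k$ times per period.

Let $\varphi$ be the convolution of $\max\{0,1-|t|\}$ with a fixed even smooth probability density supported in $[-1,1]$. Then $\varphi\ge0$ is supported in $[-2,2]$, and
$$\sum_i\varphi(t-i)=1,\qquad\sum_ii\,\varphi(t-i)=t.$$
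Let $\zeta_i$, for $i\in\mathbb Z/\ell\mathbb Z$, be independent and uniform in the unit ball. Put
$$\gamma(t):=\sum_{i\in\mathbb Z}\varphi(t-i)(a_i+\zeta_i),\qquad t\in\R/\ell\mathbb Z.$$
This curve lies in $B(0,R+1)$. It satisfies $|\gamma'|,|\gamma''|\le C$, and $|\gamma(t)-a_i|\le C$ for $t\in[i,i+1]$. Write $|s-t|$ for distance in $\R/\ell\mathbb Z$, and set
$$Q(s,t):=\frac{|\gamma(s)-\gamma(t)|}{\min\{1,|s-t|\}}.$$
For $|s-t|\le1$ this equals $|\int_0^1\gamma'(t+\theta(s-t))\,d\theta|$. Hence $Q$ extends to a $C$-Lipschitz function on $(\R/\ell\mathbb Z)^2$.

For $s\ne t$, some $\zeta_i$ has a coefficient of size at least $c\min\{1,|s-t|\}$ in $\gamma(s)-\gamma(t)$. For $|s-t|\le4$ this follows from
$$s-t=\sum_i(i-t)\big(\varphi(s-i)-\varphi(t-i)\big).$$
For $|s-t|>4$ the sums defining $\gamma(s)$ and $\gamma(t)$ involve disjoint sets of indices, and the claim is immediate. Conditioning on the other $\zeta_j$ gives $\mathbb P(Q(s,t)\le2\eta)\le(C\eta)^k$ for $0<\eta<1$.

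Let $E_{ij}$ be the event that $Q<\eta$ somewhere on $[i,i+1]\times[j,j+1]$. A union bound over an off-diagonal grid of mesh $c\eta$ gives
$$\mathbb P(E_{ij})\le C\eta^{-2}(C\eta)^k\le(C\eta^{1/3})^k.$$
The event $E_{ij}$ is empty unless $|a_i-a_j|\le C$, which for a given $i$ leaves at most $C^k$ values of $j$. It depends only on the variables with index within $3$ of $i$ or $j$. Each nonempty event is thus mutually independent of all but $C^k$ others. For a small universal $\eta$, the local lemma provides a curve with $Q\ge\eta$ everywhere.

This curve is embedded, and its length is at least $\eta\ell$. The normal part of $\gamma(s)-\gamma(t)$ at $\gamma(t)$ is at most $C|s-t|^2$ when $|s-t|\le1$, and is always at most $|\gamma(s)-\gamma(t)|$. In both cases $Q\ge\eta$ bounds it by $C\eta^{-2}|\gamma(s)-\gamma(t)|^2$. Criterion \eqref{eq:federer} completes the proof.
\end{proof}

\section{The Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}\label{sec:proofs}

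By scaling, we may assume that $\tau=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The map $f$ is locally bi-Lipschitz, so $m\ge d$. Let $A\subset\M$ be compact. For $z\in\R^m$, the set $A_z:=\{p\in A:|f(p)-z|\le1/10\}$ has diameter at most $1/5$. Hence $\vol(A_z)\le\omega_d$ by Lemma~\ref{lem:geometry}. The points $z$ with $A_z\ne\emptyset$ form a set of diameter at most $D\diam A+1/5$. Fubini's theorem and the isodiametric inequality in $\R^m$ give
$$\frac{\omega_m}{10^m}\vol(A)=\int_{\R^m}\vol(A_z)\,dz\le\omega_d\,\omega_m\left(\frac{D\diam A+1/5}{2}\right)^m.$$
That is, $\vol(A)\le\omega_d(1+5D\diam A)^m$. So $\kappa_D(\M)\le m$. Applied to the inclusion $\M\subset\R^n$, this also shows that $\kappa_D(\M)$ is finite. The second inequality in \eqref{eq:main} is the case $A=\M$ of Definition~\ref{def:kappa}.
\end{proof}

For the converse we apply Theorem~\ref{thm:single} at doubly exponential scales, as in \cite{KL}. We add the resulting maps in alternating blocks of coordinates, as in Assouad's theorem \cite{Ass}.

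\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Put $\kappa=\kappa_D(\M)$, $R:=(C_1D/\epsilon)^2$, and $R_j:=R^{2^j}$ for $j\ge0$, where $C_1$ is a large universal constant. The manifold $X=\M/R_j$ has reach at least $1/R_j$. An $\eta$-separated subset of $X$ in a ball of radius $r$ dilates to an $\eta$-separated subset of $\M$ in a ball of radius $R_jr$. Since $R_j\ge128D$, Lemma~\ref{lem:packing} shows that $X$ satisfies the hypotheses of Theorem~\ref{thm:single} with $K=R_j^2$ and $k=\kappa$.

\emph{Small distances.} Take $j=0$ and $\beta=D^{1/4}$. Since $\log D\ge2\epsilon$, we have $\log\beta\ge\epsilon/2\ge1/R$, so this $\beta$ is admissible. Let $h$ be the resulting map, and put $f_0(p):=\beta^2R\,h(p/R)$. This map is $D^{3/4}$-Lipschitz. For $|p-q|\le R$ and $t=\min\{1,|p-q|\}$,
$$|f_0(p)-f_0(q)|\ge\beta R\,\rho(t/R)\ge\frac{\beta t}{1+1/R}\ge t.$$
It uses at most $C\kappa\log(R)/J$ coordinates. If $D\le e^4$, then $\log R\le C\log(2/\epsilon)$ and $J\ge\epsilon^2/4$. If $D>e^4$, then $\log R\le C\log D=4CJ$. In both cases the number of coordinates is at most $C\epsilon^{-2}\log(2/\epsilon)\kappa$.

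\emph{Large distances.} For each of the finitely many $j$ with $R_j\le\diam\M$, take $\beta=R_j^{1/8}$. Then $\log(K)/J=16$, so the resulting maps $h_j$ can all take values in one space $\R^{m_1}$ with $m_1\le C\kappa$. The map $g_j(p):=R_j^{1/4}h_j(p/R_j)$ satisfies $|g_j|\le R_j^{3/8}$ and is $R_j^{-5/8}$-Lipschitz. Also
$$|g_j(p)-g_j(q)|\ge\tfrac12R_j^{1/8}\qquad\text{whenever }R_j\le|p-q|\le R_j^2.$$
Define
$$f:=\Big(f_0,\ \sum_{j\text{ even}}g_j,\ \sum_{j\text{ odd}}g_j\Big).$$
Its Lipschitz constant is at most $D^{3/4}+2R^{-5/8}\le D^{3/4}+\epsilon/2\le D$.

If $|p-q|\le R$, the required lower bound comes from $f_0$. Otherwise choose $j$ with $R_j\le|p-q|\le R_j^2$. In the block containing $g_j$, bound the earlier terms by their size and the later terms by their Lipschitz constants. This gives
\begin{align*}
|f(p)-f(q)|&\ge\tfrac12R_j^{1/8}-2\sum_{i\le j-2}R_i^{3/8}-R_j^2\sum_{i\ge j+2}R_i^{-5/8}\\
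&\ge\tfrac12R_j^{1/8}-4R_j^{3/32}-2R_j^{-1/2}\ \ge\ 1,
\end{align*}
provided that $C_1$ is large. Thus $f$ is a $(D,1)$-embedding of the required dimension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $R\ge10$, and take the curve $\gamma\subset\R^k$ of Lemma~\ref{lem:curve} with $k=m-d+1$. If $d=1$, put $\Sigma=\gamma$. If $d\ge2$, translate $\gamma$ by $2R+1$ in the last coordinate, so that this coordinate is at least $R$ on $\gamma$, and put
$$\Sigma:=\{(y,x)\in\R^{k-1}\times\R^d\ :\ (y,|x|)\in\gamma\}.$$
This is a smooth copy of $S^1\times S^{d-1}$. For $x\ne0$, the points of $\Sigma$ nearest to $(y,x)$ are the points $(y',rx/|x|)$, where $(y',r)$ is a point of $\gamma$ nearest to $(y,|x|)$. In all cases, then, $\Sigma\subset\R^m$ is closed and connected, has reach at least $c$, and satisfies
$$\diam\Sigma\le8R,\qquad\vol(\Sigma)\ge c\,\omega_dR^{d-1}R^k=c\,\omega_dR^m.$$

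We now reduce the diameter by a factor of order $D$ while keeping the reach bounded below. By \eqref{eq:secant}, the secants $u(x,x')$ with distinct $x,x'\in\Sigma$ form a totally bounded subset of $H$. Hence some orthogonal projection $\Pi$ of finite rank satisfies $\|\Pi u(x,x')\|\ge1/2$ for all of them. Define the smooth map
$$F(x):=\Big(x/D,\ \sqrt{1-D^{-2}}\ \Pi\Phi(x)\Big)$$
from $\R^m$ into a finite-dimensional Euclidean space. Then $\|\mathrm dF\|\le1$ and $\|\mathrm d^2F\|\le\sqrt3$. For $x,x'\in\Sigma$,
\begin{equation}\label{eq:lift}
\max\left\{\frac{|x-x'|}{D},\ \frac{\rho(|x-x'|)}2\right\}\le|F(x)-F(x')|\le|x-x'|.
\end{equation}
So $F(\Sigma)$ is a smooth submanifold with volume at least $2^{-d}\vol(\Sigma)$ and diameter at most $8R/D+2$.

To bound its reach, let $P_x$ be the projection onto $T_x\Sigma$. If $|x-x'|\le1$, then Taylor's theorem, \eqref{eq:federer} for $\Sigma$, and \eqref{eq:lift} give
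$$|F(x')-F(x)-\mathrm dF(x)P_x(x'-x)|\le C|x-x'|^2\le16C\,|F(x)-F(x')|^2.$$
If $|x-x'|>1$, then $|F(x)-F(x')|\ge1/4$, so $|F(x)-F(x')|\le4|F(x)-F(x')|^2$. By \eqref{eq:federer}, the reach of $F(\Sigma)$ is at least a universal constant $c_1\in(0,1]$.

Finally, take $L_0\ge160/c_1$, $R=c_1DL/16$, and $\M=F(\Sigma)/c_1$. Then $R\ge10$. The manifold $\M$ has reach at least $1$, diameter at most $L/2+2/c_1\le L$, and volume at least
$$c\,2^{-d}\omega_dR^m\ge\omega_d(c_0DL)^m$$
for a universal $c_0>0$. Enlarge $L_0$ so that $c_0L_0\ge2$. By \eqref{eq:lift}, $D$ times the projection onto the first $m$ coordinates is a $D$-embedding of $\M$.
\end{proof}

\end{document}
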